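# Error bound conditions and the linear convergence rate of the multi-block ADMM with a damped dual step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Yuan, Zeng, and Zhang proved that a convergent sequence of the two-block proximal alternating direction method of multipliers (ADMM) converges linearly if a partial error bound holds at its limit. We extend this result to the direct Gauss–Seidel scheme for convex problems with $N$ blocks, which in general can diverge. Apart from solvability, we assume only a local error bound for the KKT system, with modulus $\kappa$. Let $\beta$ be the penalty, $\tau\le1$ the dual step factor, and $\sigma\ge1$ the proximal weight. If $(N-2)^2\kappa(\kappa+\beta)\tau/\sigma$ is below an absolute constant, the scheme converges linearly from all nearby points, with an explicit rate. For fixed $N$, this rate has the optimal worst-case order in $\kappa,\beta,\sigma,\tau$. The restriction on $\tau/\sigma$ has the optimal order when $N\ge3$ and $\beta\le\kappa$. The error bound is also necessary for uniform local linear convergence. If it holds at every KKT point and the primal solution set is bounded, a sufficiently small dual step gives linear convergence from any prescribed bounded set.

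**Key words.** convex programming, multi-block ADMM, metric subregularity, partial error bound, linear convergence rate

**AMS subject classifications.** 90C25, 65K05, 49J53

## 1. Introduction

This paper concerns the error bound conditions under which the ADMM [6, 8] converges linearly when the number of blocks is arbitrary. The model is

$$
\min\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^N A_ix_i=b, \tag{1.1}
$$

where $N\ge2$ and each $f_i:\mathbb R^{n_i}\to(-\infty,\infty]$ is closed, proper, and convex. Set constraints are included in the $f_i$. With $L_\beta(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2$, the scheme is

$$
\begin{cases}
x_i^{k+1}\in\arg\min\limits_{x_i}\left\{L_\beta(x_{<i}^{k+1},x_i,x_{>i}^k,\lambda^k)+\frac12\|x_i-x_i^k\|_{D_i}^2\right\},& i=1,\dots,N,\\[1mm]
\lambda^{k+1}=\lambda^k-\tau\beta(Ax^{k+1}-b).
\end{cases} \tag{1.2}
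$$

Throughout, $\beta>0$ and $0<\tau\le1$. The proximal matrices are written as

$$
D_i=\beta(\sigma P_i-A_i^TA_i),\qquad P_i\succeq A_i^TA_i,\qquad\sigma\ge1 .
$$

Every choice $D_i\succeq0$ has this form with $\sigma=1$. Taking $\sigma=1$ and $P_i=A_i^TA_i$ gives the scheme without proximal terms. Taking $P_i$ to be a multiple of the identity gives the linearized scheme.

Write $w=(x,\lambda)$. The KKT mapping of (1.1) and its zero set are

$$
\phi(w)=\big(\partial f(x)-A^T\lambda,\ Ax-b\big),\qquad S^*=\phi^{-1}(0).
$$

The *full error bound* (FEB) holds at $\bar w\in S^*$ if, for some $\kappa_0$,

$$
\operatorname{dist}(w,S^*)\le\kappa_0\operatorname{dist}(0,\phi(w))\quad\text{for all }w\text{ near }\bar w. \tag{1.3}
$$

The *partial error bound* (PEB) requires (1.3) only at points with $A_N^T\lambda\in\partial f_N(x_N)$. Liu, Yuan, Zeng, and Zhang [12, Theorems 5.1 and 5.2] showed that, for $N=2$, $\tau=1$, and $D_2=0$, a sequence converging to a point at which the PEB holds converges linearly. They mention multi-block models as a possible extension.

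The two-block theory is well developed. Linear convergence is known under calmness of a KKT mapping [9, 17] and under error bounds for the Douglas–Rachford operator [1, 14]. Such conditions have recently been verified for many conic programs [3]. In these analyses the method is already known to converge, and the error bound supplies the rate.

For $N\ge3$, convergence itself is at stake. With $\tau=1$, the scheme can diverge on a nonsingular linear system [2], for which the FEB holds globally. Linear convergence is known under strong convexity and further assumptions [11, 15]. The closest result to ours is that of Hong and Luo [10], who proved linear convergence with a small dual step for structured objectives over compact polyhedra. Their proof uses a dual error bound together with a primal error bound for $L_\beta(\cdot,\lambda)$ that is *uniform in $\lambda$*. The latter does not follow from (1.3); see Remark 4.4. Xu and Wang [16] verified the bounds of [10] for a smooth, strongly convex model with a slack block. They also showed that no positive dual step factor works for all problems in that class.

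We show that an error bound at a single KKT point is enough for local linear convergence, for every $N$. We use a version of (1.3), called the reduced error bound, that ignores the directions in $\ker P_i$. If it holds with modulus $\kappa\ge1$ and

$$
4608\,(N-2)^2\,\kappa(\kappa+\beta)\,\tau\le\sigma, \tag{1.4}
$$

then (1.2) converges locally with the factor $(1+1/T)^{-1/2}$, where

$$
T=100\,(\kappa+\beta)\Big(N^2\sigma\kappa+\frac1{\tau\beta}\Big). \tag{1.5}
$$

This local result has three consequences.

* With $\sigma=1$, $\beta=\kappa$, and $\tau=(9216N^2\kappa^2)^{-1}$, we obtain $T=O(N^2\kappa^2)$. The multi-block scheme thus attains the two-block order $\kappa^2$, without correction steps or strong convexity.
* The unit step $\tau=1$ is allowed if the proximal weight $\sigma$ is large enough.
* For $N=2$, condition (1.4) is void. With $\tau=\sigma=1$, we obtain $T=O(\kappa^2+\kappa(\beta+\beta^{-1}))$. When $A_i^TA_i=I$ and $D_i=0$, the corresponding constant from the proof in [12] has order $\kappa^2(\beta+\beta^{-1})^2$.

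Section 2 introduces the reduced error bound and compares it with the FEB and PEB. Section 3 constructs a potential function for (1.2). Section 4 proves the local theorem, a version for distant starting points, and the $N$-block form of the theorem of [12]. Section 5 examines the necessity of the error bound and the sharpness of (1.4) and (1.5). Section 6 concludes.

## 2. Preliminaries

### 2.1. Assumptions

The following assumption is in force throughout.

**Assumption 2.1.** (i) $S^*\neq\emptyset$. (ii) For each $i$ and $v$, the function $f_i(x_i)+\frac12\|P_i^{1/2}x_i-v\|^2$ attains its minimum.

Part (ii) makes the subproblems solvable. It holds, for example, if $P_i\succ0$ or $\operatorname{dom}f_i$ is bounded. As a set of saddle points, $S^*$ is a product $X^*\times\Lambda^*$ of closed convex sets. We write $f^*$ for the optimal value and $\mathcal B_R(\cdot)$ for closed balls. Set

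$$
P=\operatorname{diag}(P_1,\dots,P_N),\qquad \|w\|_P^2=x^TPx+\|\lambda\|^2,
$$

and let $\operatorname{dist}_P$ be the distance in this seminorm.

Fix $w^*\in S^*$. For $(p,r)\in\phi(w)$, put $s=p+A^T\lambda\in\partial f(x)$ and define

$$
E(x)=f(x)-f^*-\langle\lambda^*,Ax-b\rangle,\qquad E'=f^*-f(x)-\langle s,x^*-x\rangle .
$$

Both quantities are nonnegative by convexity, and

$$
\Gamma:=\langle p,x-x^*\rangle+\langle\lambda-\lambda^*,r\rangle=E(x)+E'. \tag{2.1}
$$

### 2.2. The reduced error bound

**Definition 2.2.** The *reduced error bound* (REB) holds at $\bar w\in S^*$, with modulus $\kappa\ge1$ and radius $R\in(0,\infty]$, if

$$
\operatorname{dist}_P(w,S^*)\le\kappa\,\|(q,Ax-b)\|
$$

whenever $\|w-\bar w\|_P\le R$ and $P^{1/2}q\in\partial f(x)-A^T\lambda$.

For a given $P$, this condition does not involve $\beta$, $\sigma$, $\tau$, or the order of the blocks. For two blocks, the idea of discarding the directions that the iteration does not see is present in [14, 17].

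**Proposition 2.3.** *Let $\bar w\in S^*$, and suppose that $\bar x$ is the only $x\in X^*$ with $Px=P\bar x$. (This is automatic if $P\succ0$ or the primal solution is unique.) The REB holds at $\bar w$ in each of the following cases:*

1. *the FEB holds at $\bar w$;*
2. *$P_N=A_N^TA_N$ and the PEB holds at $\bar w$.*

*Proof.* If the REB fails, there are pairs $(w^j,q^j)$ as in Definition 2.2 such that $\|w^j-\bar w\|_P\to0$ and

$$
\operatorname{dist}_P(w^j,S^*)>j\,\|(q^j,r^j)\|,\qquad r^j=Ax^j-b. \tag{2.2}
$$

Then $(q^j,r^j)\to0$, and (2.1) with $w^*=\bar w$ gives $E(x^j)\to0$.

Suppose that $\|x^j-\bar x\|\ge\epsilon>0$ along a subsequence. The points of the segments $[\bar x,x^j]$ at distance $\epsilon$ from $\bar x$ have a cluster point $y\ne\bar x$. Since $E$ is closed and convex, $E(y)=0$. Also $Py=P\bar x$, which implies $Ay=b$. Hence $y\in X^*$, contrary to the hypothesis. Thus $w^j\to\bar w$, and (2.2) contradicts the FEB.

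In case 2, put $\xi^j=A_N(P_N^\dagger)^{1/2}q_N^j$. Then $A_N^T\xi^j=P_N^{1/2}q^j_N$ and $\|\xi^j\|\le\|q^j\|$. The PEB applies at $(x^j,\lambda^j+\xi^j)$, where $\phi$ contains $(P^{1/2}q^j-A^T\xi^j,r^j)$. This again contradicts (2.2). ∎

The converse is false. Take $f_1(s,t)=t^4$, $f_2(y)=y^2$, the constraint $s+y=0$, and $P_i=A_i^TA_i$. The REB involves only a nonsingular linear system in $(s,y,\lambda)$, so it holds. The PEB fails along $(s,t,y,\lambda)=(0,t,0,0)$.

### 2.3. Normalization

On $\operatorname{ran}P_i$, define $\hat A_i=A_i(P_i^\dagger)^{1/2}$, and let $F_i$ be the closure of the convex function

$$
u\mapsto\inf\{f_i(x_i):P_i^{1/2}x_i=u\}.
$$

Since $P_i\succeq A_i^TA_i$, we have $A_i=\hat A_iP_i^{1/2}$ and $\|\hat A_i\|\le1$.

**Lemma 2.4.** *The function $F_i$ is proper. For $u,q\in\operatorname{ran}P_i$, we have $q\in\partial F_i(u)$ if and only if $P_i^{1/2}q\in\partial f_i(x_i)$ for some $x_i$ with $P_i^{1/2}x_i=u$.*

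*Proof.* Suppose such an $x_i$ exists. The affine function $f_i(x_i)+\langle q,\cdot-u\rangle$ minorizes the infimum above and agrees with it at $u$. The same is then true for $F_i$. So $F_i$ is proper and $q\in\partial F_i(u)$.

By Assumption 2.1(ii), every $v\in\operatorname{ran}P_i$ equals $u+q$ for a pair of this kind. Given $q'\in\partial F_i(u')$, choose such a pair with $u+q=u'+q'$. Monotonicity of $\partial F_i$ gives $(u,q)=(u',q')$. ∎

Consider the problem with data $(F_i,\hat A_i,b)$. By Lemma 2.4, the substitution $u_i=P_i^{1/2}x_i$ maps $S^*$ onto its KKT set. It maps the solutions of each subproblem in (1.2) onto the unique solution of the corresponding subproblem with $P_i=I$. It also turns $\|\cdot\|_P$ into the Euclidean norm and the REB into the FEB. **In the auxiliary results and proofs below we therefore assume, unless stated otherwise, that $P=I$ and $\|A_i\|\le1$.** The theorems are stated for general $P$.

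### 2.4. Basic properties of (1.2)

Put

$$
r^k=Ax^k-b,\qquad d^k=x^k-x^{k-1},\qquad\tilde\lambda^k=\lambda^{k-1}-\beta r^k.
$$

For $k\ge1$, the optimality conditions of the subproblems read

$$
p_i^k:=\beta A_i^T\sum_{j>i}A_jd_j^k-D_id_i^k\ \in\ \partial f_i(x_i^k)-A_i^T\tilde\lambda^k. \tag{2.3}
$$

Consequently,

$$
(p^k,r^k)\in\phi(x^k,\tilde\lambda^k),\qquad\|p^k\|\le\beta(N-1+\sigma)\|d^k\|\le N\beta\sigma\|d^k\|. \tag{2.4}
$$

The primal update can also be written as

$$
x_i^{k+1}=\operatorname{prox}_{f_i/(\beta\sigma)}\Big(x_i^k+\frac1{\beta\sigma}A_i^T\Big(\lambda^k-\beta r^k-\beta\sum_{j<i}A_jd_j^{k+1}\Big)\Big). \tag{2.5}
$$

Hence $w^{k+1}=\Psi(w^k)$ for a Lipschitz map $\Psi$, whose Lipschitz constant is bounded in terms of $N,\beta,\sigma$ alone.

If $(p,r)\in\phi(w)$, then $x_i=\operatorname{prox}_{f_i/(\beta\sigma)}(x_i+(A_i^T\lambda+p_i)/(\beta\sigma))$. Comparison with (2.5) shows that the step $d$ taken from $w$ satisfies $\|d_i\|\le\|p_i\|/\beta+\|r\|+\sum_{j<i}\|d_j\|$. Therefore, for some constant $\ell$,

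$$
\|\Psi(w)-w\|\le\ell\,\|(p,r)\|\qquad\text{whenever }(p,r)\in\phi(w). \tag{2.6}
$$

In particular, $\Psi$ fixes every point of $S^*$.

## 3. A potential function for the scheme (1.2)

### 3.1. Growth estimates

The relation between KKT error bounds and quadratic growth of smoothed gaps or augmented Lagrangians is studied in [3, 5]. We need a quantitative form in which the coefficient of $\Gamma$ is linear in $\kappa$.

**Lemma 3.1.** *Let the REB hold at $\bar w$ with modulus $\kappa$ and radius $R$. Let $w^*\in S^*$ and $(p,r)\in\phi(w)$, and suppose that $(x,\lambda^*)$ and $(x^*,\lambda)$ lie in $\mathcal B_R(\bar w)$. Then, with $\Gamma$ as in (2.1),*

$$
\operatorname{dist}^2(x,X^*)\le8\kappa\Gamma+4\kappa^2\|r\|^2,\qquad
\operatorname{dist}^2(\lambda,\Lambda^*)\le8\kappa\Gamma+4\kappa^2\|p\|^2.
$$

*Proof.* The mapping $\phi$ is maximal monotone, being the sum of a subdifferential and an affine map with skew linear part. For $z\in\mathcal B_R(\bar w)$, set

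$$
\hat w=(I+\kappa\phi)^{-1}z,\qquad(\hat p,\hat r)=(z-\hat w)/\kappa\in\phi(\hat w),\qquad\hat s=\hat p+A^T\hat\lambda\in\partial f(\hat x).
$$

The resolvent is nonexpansive and fixes $\bar w$, so $\hat w\in\mathcal B_R(\bar w)$. With $\nu=\|(\hat p,\hat r)\|$, the REB gives

$$
\operatorname{dist}(z,S^*)\le\|z-\hat w\|+\kappa\nu=2\kappa\nu. \tag{3.1}
$$

First take $z=(x,\lambda^*)$. From $f(x)\ge f(\hat x)+\langle\hat s,x-\hat x\rangle$ and $E(\hat x)\ge0$, we obtain

$$
\Gamma\ge E(x)\ge\langle\hat s-A^T\lambda^*,x-\hat x\rangle=\kappa\nu^2-\kappa\langle\hat r,r\rangle\ge\tfrac\kappa2(\nu^2-\|r\|^2).
$$

Next take $z=(x^*,\lambda)$. From $f^*\ge f(\hat x)+\langle\hat s,x^*-\hat x\rangle$ and $f(\hat x)\ge f(x)+\langle s,\hat x-x\rangle$, we obtain

$$
\Gamma\ge E'\ge\langle s-\hat s,\hat x-x^*\rangle=\kappa\nu^2-\kappa\langle\hat p,p\rangle\ge\tfrac\kappa2(\nu^2-\|p\|^2).
$$

Substituting these bounds for $\nu$ into (3.1) proves the two assertions. ∎

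### 3.2. The descent inequality

Let $H=\operatorname{diag}(D_1,\beta\sigma I,\dots,\beta\sigma I)$, so that $0\preceq H\preceq\beta\sigma I$. For $k\ge1$ and $w^*\in S^*$, define

$$
\begin{aligned}
W_k(w^*)&=\tfrac12\|x^k-x^*\|_H^2+\frac{\|\lambda^k-\lambda^*\|^2}{2\tau\beta}+\frac{(1-\tau)\beta}2\|r^k\|^2+\tfrac12\|d_N^k\|_{D_N}^2,\\
V_k(w^*)&=W_k(w^*)+\frac{L_\beta(x^k,\lambda^k)-f^*}{4\tau},\\
Q_k(w^*)&=\Gamma_k+\frac\beta4\|r^k\|^2+\frac{\beta\sigma}{8\tau}\|d^k\|^2 .
\end{aligned}
$$

Here $\Gamma_k=\langle p^k,x^k-x^*\rangle+\langle\tilde\lambda^k-\lambda^*,r^k\rangle\ge E(x^k)\ge0$, by (2.1) and (2.4).

The function $W_k$ is modeled on the classical two-block potential [4, 7]. Using the decrease of $L_\beta$ along a sweep, together with a small dual step, is the idea of Hong and Luo [10]. Unlike their potential, $V_k$ does not involve the minimization of $L_\beta(\cdot,\lambda^k)$. This is why an error bound for the KKT system will suffice.

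**Lemma 3.2.** *For $k\ge1$ and $w^*\in S^*$,*

$$
4\tau V_k(w^*)\ge\frac{\|\lambda^k-\lambda^*\|^2}\beta+E(x^k)+\frac\beta4\|r^k\|^2,\qquad
V_k(w^*)\ge\frac{\beta\sigma}{16N}\|x^k-x^*\|^2. \tag{3.2}
$$

*Moreover, for a constant $C_0$ depending only on $N,\beta,\sigma$,*

$$
\tau V_1(w^*)\le C_0\|w^0-w^*\|^2. \tag{3.3}
$$

*Proof.* Put $e=x^k-x^*$, $\mu=\lambda^k-\lambda^*$, and $r=r^k$. Then

$$
L_\beta(x^k,\lambda^k)-f^*=E(x^k)-\langle\mu,r\rangle+\tfrac\beta2\|r\|^2. \tag{3.4}
$$

The inequality $\langle\mu,r\rangle\le\|\mu\|^2/\beta+\beta\|r\|^2/4$ gives the first bound in (3.2). It also gives $V_k(w^*)\ge\frac12\|e\|_H^2+\frac\beta{16}\|r\|^2$. Since $A_1e_1=r-\sum_{i\ge2}A_ie_i$,

$$
\beta\sigma\|e\|^2=\|e\|_H^2+\beta\|A_1e_1\|^2\le(2N-1)\|e\|_H^2+2\beta\|r\|^2\le16N\,V_k(w^*).
$$

Finally, $\Psi$ is Lipschitz and fixes $w^*$. Thus $w^1-w^*$, $d^1$, $r^1$, $p^1$, and $\tilde\lambda^1-\lambda^*$ are all $O(\|w^0-w^*\|)$, uniformly in $\tau$. Now (3.3) follows from (3.4) and $E(x^1)\le\Gamma_1$. ∎

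**Lemma 3.3.** *For $k\ge1$ and $w^*\in S^*$,*

$$
V_{k+1}(w^*)+Q_{k+1}(w^*)\le V_k(w^*)+(N-2)\beta\|d^{k+1}\|\Big(\|r^{k+1}\|+\frac{\|x^{k+1}-x^*\|_H}{\sqrt{\beta\sigma}}\Big). \tag{3.5}
$$

*Proof.* Write $d,r,p,\tilde\lambda$ for the quantities with index $k+1$, and put $e=x^{k+1}-x^*$. From (2.3) and $\sum_{i<j}A_ie_i=r-\sum_{i\ge j}A_ie_i$,

$$
\langle p,e\rangle=-\langle Hd,e\rangle+\beta\langle A_Nd_N,r\rangle+\mathcal R,\qquad
\mathcal R=\beta\sum_{j=2}^{N-1}\Big\langle A_jd_j,\ r-\sum_{i>j}A_ie_i\Big\rangle .
$$

By the Cauchy–Schwarz inequality, $|\mathcal R|$ is at most the last term of (3.5). We also have the identities

$$
\begin{aligned}
-\langle Hd,e\rangle&=\tfrac12\big(\|x^k-x^*\|_H^2-\|e\|_H^2-\|d\|_H^2\big),\\
\langle\tilde\lambda-\lambda^*,r\rangle&=\frac{\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2}{2\tau\beta}-\beta\Big(1-\frac\tau2\Big)\|r\|^2 .
\end{aligned}
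$$

Apply the monotonicity of $\partial f_N$ to (2.3) at the indices $k$ and $k+1$. Since $\tilde\lambda-\tilde\lambda^k=(1-\tau)\beta r^k-\beta r$,

$$
\begin{aligned}
\beta\langle A_Nd_N,r\rangle
&\le(1-\tau)\beta\langle A_Nd_N,r^k\rangle-\langle D_N(d_N-d_N^k),d_N\rangle\\
&\le\tfrac12\|d\|_H^2+\frac{(1-\tau)\beta}2\|r^k\|^2+\tfrac12\|d_N^k\|_{D_N}^2-\tfrac12\|d_N\|_{D_N}^2 .
\end{aligned}
$$

Combining these relations gives

$$
W_{k+1}(w^*)+\Gamma_{k+1}+\tfrac\beta2\|r\|^2\le W_k(w^*)+\mathcal R. \tag{3.6}
$$

Each subproblem in (1.2) is strongly convex with modulus $\beta\sigma$. So the sweep decreases $L_\beta(\cdot,\lambda^k)$ by at least $\frac{\beta\sigma}2\|d\|^2$. The multiplier update then increases $L_\beta$ by $\tau\beta\|r\|^2$. Hence

$$
L_\beta(x^{k+1},\lambda^{k+1})\le L_\beta(x^k,\lambda^k)-\tfrac{\beta\sigma}2\|d\|^2+\tau\beta\|r\|^2 .
$$

Divide this by $4\tau$ and add it to (3.6). ∎

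### 3.3. Contraction

Let $X\subset X^*$ and $\Lambda\subset\Lambda^*$ be nonempty, closed, and convex. Put

$$
V_k=\min_{w^*\in X\times\Lambda}V_k(w^*).
$$

The minimum is attained, by (3.2). A pair $(x^*,\lambda^*)$ attains it exactly when $x^*$ minimizes $\|x^k-\cdot\|_H$ over $X$ and $\lambda^*$ is the projection of $\lambda^k$ onto $\Lambda$.

**Lemma 3.4.** *Let $k\ge1$, let $x^*$ minimize $\|x^k-\cdot\|_H$ over $X$, let $\lambda^*\in\Lambda$, and put $Q=Q_{k+1}(w^*)$. Suppose that*

$$
\beta\operatorname{dist}^2(x^{k+1},X)\le\theta Q,\qquad\theta\ge16,\qquad288(N-2)^2\theta\tau\le\sigma .
$$

(i) *Then $V_{k+1}(w^*)+Q/2\le V_k(w^*)$.*

(ii) *Suppose also that $\lambda^*$ is the projection of $\lambda^k$ onto $\Lambda$, and that $\operatorname{dist}^2(\tilde\lambda^{k+1},\Lambda)\le\beta\eta Q$ with $\eta\ge0$. Then, for every $T\ge\sigma\theta+(3\eta+50)/\tau$,*

$$
V_{k+1}\le(1+1/T)^{-1}V_k,\qquad\|w^{k+1}-w^k\|^2\le(16/\beta+8\beta)V_k. \tag{3.7}
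$$

*Proof.* Write $d=d^{k+1}$ and $r=r^{k+1}$. By the definition of $Q$,

$$
\beta\|r\|^2\le4Q,\qquad\beta\|d\|^2\le(8\tau/\sigma)Q\le8Q. \tag{3.8}
$$

(i) Let $x'$ be the Euclidean projection of $x^{k+1}$ onto $X$. The choice of $x^*$ gives

$$
\|x^{k+1}-x^*\|_H\le\|x^{k+1}-x'\|_H+2\|d\|_H\le\sqrt{\beta\sigma}\,\big(\operatorname{dist}(x^{k+1},X)+2\|d\|\big).
$$

So the last term of (3.5) is at most

$$
(N-2)\sqrt{8\tau/\sigma}\,(8+\sqrt\theta)\,Q\le3(N-2)\sqrt{8\theta\tau/\sigma}\;Q\le Q/2 .
$$

(ii) Put $\mu=\lambda^{k+1}-\lambda^*$. Then

$$
\|\mu\|\le\operatorname{dist}(\lambda^k,\Lambda)+\beta\|r\|\le\operatorname{dist}(\tilde\lambda^{k+1},\Lambda)+2\beta\|r\|,
$$

so $\|\mu\|^2/\beta\le(2\eta+32)Q$. By (3.4),

$$
L_\beta(x^{k+1},\lambda^{k+1})-f^*\le\Gamma_{k+1}+\beta\|r\|^2+\frac{\|\mu\|^2}{2\beta}\le4Q+\frac{\|\mu\|^2}{2\beta}.
$$

The last two terms of $W_{k+1}$ sum to at most $4Q$. Therefore

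$$
V_{k+1}\le V_{k+1}(x',\lambda^*)\le\Big(\frac{\sigma\theta}2+\frac{5(2\eta+32)}{8\tau}+4+\frac1\tau\Big)Q\le\frac T2\,Q .
$$

Here $V_k(w^*)=V_k$, so part (i) gives $Q/2\le V_k-V_{k+1}$. This proves the first inequality in (3.7). The second follows from (3.8) and $Q\le2V_k$. ∎

If (3.7) holds for all large $k$, the steps are geometrically summable. The sequence then converges R-linearly with factor $(1+1/T)^{-1/2}$, and its limit lies in $S^*$ by (3.2).

## 4. Linear convergence of the scheme (1.2)

### 4.1. Linear convergence under the reduced error bound

The following is our main result. Convergence of the sequence is part of its conclusion.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let the REB hold at $\bar w$ with modulus $\kappa$ and radius $R$. Suppose that the parameters satisfy (1.4), and define $T$ by (1.5). There are $\delta,C>0$, depending on $N,\kappa,R$ and the parameters, with the following property. If $\|w^0-\bar w\|_P\le\delta$, then for some $w^\infty\in S^*$,*

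$$
\|w^k-w^\infty\|_P\le C\Big(1+\frac1T\Big)^{-k/2}\operatorname{dist}_P(w^0,S^*)\qquad\forall k\ge0 .
$$

*If $R=\infty$, this holds for every $w^0$.*

*Proof.* Take $X=X^*\cap\mathcal B_{R/2}(\bar x)$ and $\Lambda=\Lambda^*\cap\mathcal B_{R/2}(\bar\lambda)$. Call an index $k$ *good* if $\|x^k-\bar x\|\le R/4$ and $\|\tilde\lambda^k-\bar\lambda\|\le R/4$.

Let $k\ge1$, and suppose that $k+1$ is good. The projections of $x^{k+1}$ onto $X^*$ and of $\tilde\lambda^{k+1}$ onto $\Lambda^*$ then lie in $X$ and $\Lambda$. Moreover, Lemma 3.1 applies to $(x^{k+1},\tilde\lambda^{k+1})$ and every $w^*\in X\times\Lambda$. By (2.4) and (3.8), the distance hypotheses of Lemma 3.4 hold with

$$
\theta=16\kappa(\kappa+\beta),\qquad\eta=8\kappa/\beta+32N^2\sigma\tau\kappa^2 .
$$

The condition $288(N-2)^2\theta\tau\le\sigma$ is exactly (1.4), and

$$
\sigma\theta+\frac{3\eta+50}\tau=16\sigma\kappa(\kappa+\beta)+96N^2\sigma\kappa^2+\frac{24\kappa}{\tau\beta}+\frac{50}\tau\le T .
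$$

Thus (3.7) holds whenever $k\ge1$ and $k+1$ is good.

Now let $\delta\le R/4$. The projection of $w^0$ onto $S^*$ lies in $X\times\Lambda$. By (3.3) and the Lipschitz continuity of $\Psi$, both $\sqrt{V_1}$ and $\|w^1-w^0\|$ are $O(\operatorname{dist}(w^0,S^*))$.

Suppose that the indices $2,\dots,k$ are good, which is vacuous for $k=1$. Summing the step bounds in (3.7) gives $\|w^k-\bar w\|\le C_1\|w^0-\bar w\|$, with $C_1$ independent of $k$ and $w^0$. The pair $(x^{k+1},\tilde\lambda^{k+1})$ is a Lipschitz function of $w^k$ that takes the value $\bar w$ at $\bar w$. Hence $k+1$ is good, provided that $\delta$ is below a threshold independent of $k$. When $R=\infty$, every index is good for every $w^0$.

By induction, (3.7) holds for all $k\ge1$. Summing the steps from $k$ onward proves the estimate. ∎

### 4.2. Distant starting points

**Theorem 4.2.** *Let Assumption 2.1 hold. Suppose that $P^{1/2}X^*$ is bounded and that the REB holds at every point of $S^*$, with constants that may depend on the point. Fix $\beta$, $\sigma$, and a bounded set $\Omega$. There is $\tau_0\in(0,1]$, equal to $1$ if $N=2$, such that for all $\tau\le\tau_0$ and $w^0\in\Omega$, the sequence converges R-linearly in $\|\cdot\|_P$ to a point of $S^*$.*

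*Proof.* Fix $\bar w\in S^*$, and define $E$ using $\bar\lambda$. By (3.3), there is $M$ such that $4\tau V_1(\bar w)\le M$ for all $w^0\in\Omega$ and $\tau\in(0,1]$. The closed convex function $E(x)+\frac\beta4\|Ax-b\|^2$ has the bounded set $X^*$ as its set of minimizers, so its level sets are bounded. Therefore

$$
K=\Big\{w:\ \|\lambda-\bar\lambda\|^2/\beta+E(x)+\tfrac\beta4\|Ax-b\|^2\le M\Big\}
$$

is bounded. Choose a finite $R$, independent of $\tau$, such that $w^k\in K$ implies that $k+1$ is good in the sense of the preceding proof.

The REB holds on all of $\mathcal B_R(\bar w)$ with some modulus $\kappa$. Otherwise there would be points $z^j$ in this ball and $v^j\in\phi(z^j)$ with $\operatorname{dist}(z^j,S^*)>j\|v^j\|$. Then $v^j\to0$. Since the graph of $\phi$ is closed, a cluster point of $\{z^j\}$ would lie in $S^*$, and the REB would fail there.

Let $\tau_0$ be the largest number in $(0,1]$ that satisfies (1.4) for this $\kappa$. With $X$ and $\Lambda$ as in the preceding proof, put $U_k=\min_{x^*\in X}V_k(x^*,\bar\lambda)$. Then $4\tau U_1\le M$.

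If $4\tau U_k\le M$, then $w^k\in K$ by (3.2), so $k+1$ is good. Lemma 3.4(i) with $\lambda^*=\bar\lambda$ then gives $U_{k+1}\le U_k$. By induction all indices $k\ge2$ are good, and (3.7) holds for all $k\ge1$. ∎

### 4.3. Linear convergence under the partial error bound

By Proposition 2.3, Theorem 4.1 applies under the PEB when $P_N=A_N^TA_N$ and $P\bar x$ determines $\bar x$ within $X^*$. If convergence is assumed, as it is in [12], the latter condition can be dropped.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $\sigma=1$ and $D_N=0$, and let the PEB hold at $\bar w$ with constant $\kappa_0$. There is $\tau_0\in(0,1]$, depending only on $N,\beta,\|P\|,\kappa_0$ and equal to $1$ if $N=2$, with the following property. If $\tau\le\tau_0$ and $w^k\to\bar w$, then $\|w^k-\bar w\|_P$ and $\operatorname{dist}(w^k,S^*)$ tend to zero R-linearly.*

*Proof.* Let $p^k$ be the residual (2.3) of the normalized problem. In the original variables,

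$$
P^{1/2}p^k\in\partial f(x^k)-A^T\tilde\lambda^k,\qquad p_N^k=0,\qquad(x^k,\tilde\lambda^k)\to\bar w.
$$

For large $k$, the PEB gives

$$
\operatorname{dist}\big((x^k,\tilde\lambda^k),S^*\big)\le\kappa_0\|(P^{1/2}p^k,r^k)\|. \tag{4.1}
$$

Put $\kappa=\kappa_0\max\{1,\|P\|\}$. In the normalized variables it follows that, for every $w^*\in S^*$,

$$
\operatorname{dist}^2(x^k,X^*)+\operatorname{dist}^2(\tilde\lambda^k,\Lambda^*)\le\kappa^2\big(\|p^k\|^2+\|r^k\|^2\big)\le\kappa^2(8N^2\beta+4/\beta)\,Q_k(w^*).
$$

Take $X=X^*$, $\Lambda=\Lambda^*$, $\theta=\max\{16,\kappa^2(8N^2\beta^2+4)\}$, and $\eta=\theta/\beta^2$. Let $\tau_0$ be the largest number in $(0,1]$ with $288(N-2)^2\theta\tau_0\le1$.

Lemma 3.4 gives (3.7) for all large $k$, which proves the first assertion. By (3.7) and (2.4), $p^k$ and $r^k$ also tend to zero R-linearly. The second assertion follows from (4.1) and $\lambda^k-\tilde\lambda^k=(1-\tau)\beta r^k$. ∎

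Assumption 2.1(ii) can be omitted from Theorem 4.3 once the sequence exists. Indeed, adding the indicator of a large ball to each $f_i$ preserves the iterates and the PEB at $\bar w$. The case $N=2$, $\tau=1$ therefore recovers the linear convergence asserted in [12, Theorem 5.2], with different constants.

**Remark 4.4.** The primal error bound used in [10] is not implied by the FEB. Let $h$ be a function with $h'(t)=\int_0^t\sin^2(1/s)\,ds$, and minimize $h(x_1)+h(x_2)$ subject to $x_1+x_2=0$. Since $h'(t)=t/2+O(t^2)$, the mapping $\phi$ has a nonsingular derivative at the origin, so the FEB holds.

Now put $t_j=1/(j\pi)$ and $\lambda_j=h'(t_j)+2\beta t_j$, so that $\lambda_j\to0$. The unique minimizer of $L_\beta(\cdot,\lambda_j)$ is $(t_j,t_j)$. The gradient at $(t_j+s,t_j-s)$ is $O(|s|^3)$. Thus the primal error bound fails at every $\lambda_j$.

**Remark 4.5.** By [3], the FEB holds at strictly complementary solutions of linear conic programs over products of nonnegative, second-order, and semidefinite cones. With $P\succ0$, Theorem 4.1 therefore applies near such solutions to a Gauss–Seidel sweep over the cone factors. The nonpolyhedral cases are outside the assumptions of [10].

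## 5. Necessity of the error bound and sharpness of the estimates

### 5.1. The reduced error bound is necessary

We call (1.2) *uniformly linearly convergent at $\bar w$* if there are $\delta,C>0$ and $\rho\in(0,1)$ such that

$$
\operatorname{dist}_P(w^k,S^*)\le C\rho^k\operatorname{dist}_P(w^0,S^*)\qquad\text{whenever }k\ge0,\ \|w^0-\bar w\|_P\le\delta .
$$

The principle that linear convergence of a fixed-point iteration forces an error bound is known; see [13]. Combined with Theorem 4.1, it gives a characterization for every $N$.

**Theorem 5.1.** *Let Assumption 2.1 hold, and fix $P$ and $\bar w\in S^*$. The following are equivalent.*

(a) *The REB holds at $\bar w$.*

(b) *For each $\beta>0$ there is $c>0$ such that (1.2) is uniformly linearly convergent at $\bar w$ for every fixed order of the blocks, whenever $\tau/\sigma\le c$.*

(c) *The scheme is uniformly linearly convergent at $\bar w$ for some $\beta,\sigma,\tau$ and some fixed order.*

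*Proof.* The REB does not depend on the order, so (a) implies (b) by Theorem 4.1. Clearly (b) implies (c).

Assume (c), and fix $k$ with $C\rho^k\le\frac12$. Let $w\in\mathcal B_\delta(\bar w)$ and $(p,r)\in\phi(w)$. By (2.6) and the Lipschitz continuity of $\Psi$, we have $\|\Psi^k(w)-w\|\le\ell_k\|(p,r)\|$, with $\ell_k$ independent of $w$. Hence

$$
\operatorname{dist}(w,S^*)\le\ell_k\|(p,r)\|+\tfrac12\operatorname{dist}(w,S^*),
$$

which gives (a). ∎

### 5.2. Sharpness of the rate

In the examples below, $S^*=\{0\}$ and $\Psi$ is linear. Its spectral radius $\varrho$ equals $\limsup_k\|w^k\|^{1/k}$ for suitable starting points arbitrarily close to $0$.

**Theorem 5.2.** *Let $N\ge2$ and $\kappa\ge2$. There is a convex quadratic instance of (1.1), with $P=I$ and $S^*=\{0\}$, that satisfies the REB with modulus $\kappa$ and $R=\infty$, and for which*

$$
\varrho\ge1-\frac6{T_0},\qquad T_0=(\kappa+\beta)\Big(\sigma\kappa+\frac1{\tau\beta}\Big),
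$$

*for all $\beta,\sigma,\tau$.*

*Proof.* Let $x_1=(s_1,s_2,s_3)$ and $f_1=\frac1{2\kappa}s_2^2+\frac{\kappa-1}2s_3^2$, with the constraints $s_1/\kappa=0$ and $s_3=0$. Each other block is a scalar with $f_i=0$ and its own constraint $x_i=0$. The KKT matrix splits into blocks whose inverses have norm at most $\kappa$, so the REB holds. The iteration splits in the same way.

On $s_1$ and its multiplier, the iteration matrix has determinant $1-1/(\sigma\kappa^2)$. Thus $\varrho\ge1-1/(\sigma\kappa^2)$.

The variable $s_2$ is multiplied at each step by $1-1/(1+\beta\sigma\kappa)$. Thus $\varrho\ge1-1/(\beta\sigma\kappa)$.

On $s_3$ and its multiplier, the eigenvalues are $1+\zeta$, where

$$
(\kappa-1+\beta\sigma)\zeta^2+(\kappa-1+\beta+\tau\beta)\zeta+\tau\beta=0 .
$$

The reciprocals of the roots sum to $-(\kappa-1+\beta+\tau\beta)/(\tau\beta)$. So one root satisfies $|\zeta|\le4\tau\beta/(\kappa+\beta)$.

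Altogether, $\varrho\ge1-m$, where $m$ is the least of $1/(\sigma\kappa^2)$, $1/(\beta\sigma\kappa)$, and $4\tau\beta/(\kappa+\beta)$. Since $T_0\le6/m$, the theorem follows. ∎

Consequently, for $\kappa\ge2$ and all parameters satisfying (1.4), the worst local convergence factor over instances with REB modulus $\kappa$ lies between

$$
1-\frac6{T_0}\qquad\text{and}\qquad1-\frac1{400N^2T_0}.
$$

### 5.3. Sharpness of the step restriction

The need for a problem-dependent dual step is known; see [16, Theorem 3.2]. The next result determines how the step must depend on $\kappa$. As in [2], the example is a nonsingular linear system. For $\sigma=1$ it has no proximal terms.

**Theorem 5.3.** *Let $N\ge3$ and $\kappa^2\ge10$. There is an instance with $f=0$, scalar blocks, $P_i=A_i^TA_i=1$, and $S^*=\{0\}$ that satisfies the REB with modulus $\kappa$ and $R=\infty$, and has the following properties for all $\beta,\sigma,\tau$:*

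1. *$\varrho\ge1-3/(\sigma\kappa^2)$;*
2. *$\varrho>1$ if $\tau/\sigma\ge40/\kappa^2$.*

*Proof.* It suffices to treat $N=3$, since further blocks can be added as in Theorem 5.2. Put $\epsilon=\kappa^{-2}\le0.1$ and $c=1-\epsilon$. Let

$$
G=\epsilon I+c\,\mathbf 1\mathbf 1^T\in\mathbb R^{3\times3},\qquad A=G^{1/2},\qquad b=0 .
$$

The columns of $A$ are unit vectors. The eigenvalues of $G$ are $\epsilon,\epsilon$, and $\gamma=3-2\epsilon$. So the inverse of the KKT matrix has norm $\kappa$.

*Step 1: reduction to a quadratic equation.* Let $J$ be the strictly lower triangular matrix of ones, and put $B=\sigma I+cJ$ and $y=A^T\lambda/\beta$. By (2.5), the iteration is

$$
B(x^{k+1}-x^k)=y^k-Gx^k,\qquad y^{k+1}=y^k-\tau Gx^{k+1}.
$$

Suppose that $Bv=hGv$ with $0\ne v\in\mathbb C^3$. The span of $(v,0)$ and $(0,Gv)$ is invariant, and the eigenvalues $z_1,z_2$ on it solve

$$
h(z-1)^2+(1+\tau)(z-1)+\tau=0 .
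$$

In particular, $z_1z_2=1-1/h$. We claim that

$$
|z_1|,|z_2|\le1\quad\Longrightarrow\quad\tau(\operatorname{Im}h)^2\le\operatorname{Re}h. \tag{5.1}
$$

The numbers $t_j=1/(z_j-1)$ solve $\tau t^2+(1+\tau)t+h=0$, and $|z_j|\le1$ is equivalent to $\operatorname{Re}t_j\le-\frac12$. Write $t_{1,2}=-\frac{1+\tau}{2\tau}\pm(\alpha+\mathrm i\omega)$ with $\alpha,\omega$ real. The hypothesis of (5.1) gives $|\alpha|\le1/(2\tau)$. From $h=\tau t_1t_2$ we obtain $\operatorname{Re}h\ge\tau\omega^2$ and $|\operatorname{Im}h|=2\tau|\alpha\omega|\le|\omega|$. This proves (5.1).

*Step 2: location of an eigenvalue $h$.* Put $a=\sigma-\frac12$ and $Z=(J-J^T)/2$, so that $B=aI+\frac12G+cZ$. Use the orthonormal basis

$$
(1,0,-1)/\sqrt2,\qquad(1,-2,1)/\sqrt6,\qquad(1,1,1)/\sqrt3.
$$

In this basis $G=\operatorname{diag}(\epsilon,\epsilon,\gamma)$, and the entries of the skew matrix $Z$ satisfy $Z_{12}^2=\frac1{12}$, $Z_{13}^2=\frac23$, and $Z_{23}=0$. After the substitution $h=\frac12+(a+\xi)/\epsilon$, the equation $\det(B-hG)=0$ becomes

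$$
\Big(\xi^2+\frac{c^2}{12}\Big)(3ca+\gamma\xi)+\frac23c^2\epsilon\,\xi=0. \tag{5.2}
$$

On the circle $|\xi-\mathrm ic/\sqrt{12}|=0.1$, we have

$$
\Big|\xi^2+\frac{c^2}{12}\Big|\ge0.1\Big(\frac{1.8}{\sqrt{12}}-0.1\Big)>0.04,\qquad
\operatorname{Re}(3ca+\gamma\xi)\ge1.05,\qquad
\Big|\frac23c^2\epsilon\,\xi\Big|<0.03 .
$$

By Rouché's theorem, (5.2) has a root inside the circle. This root satisfies $|\operatorname{Re}\xi|\le0.1$ and $\operatorname{Im}\xi>0.159$. The corresponding $h$ therefore satisfies

$$
0.4\,\sigma\kappa^2\le\operatorname{Re}h\le\sigma\kappa^2,\qquad(\operatorname{Im}h)^2>\kappa^4/40 .
$$

Now $\varrho^2\ge|1-1/h|\ge1-3/(\sigma\kappa^2)$, which gives the first assertion. If $\tau\ge40\sigma/\kappa^2$, then $\tau(\operatorname{Im}h)^2>\operatorname{Re}h$, and (5.1) gives the second. ∎

Thus, for $N\ge3$, $\kappa^2\ge10$, and $\beta\le\kappa$, local linear convergence is guaranteed when $\tau/\sigma\le(9216(N-2)^2\kappa^2)^{-1}$, while divergence can occur when $\tau/\sigma\ge40\kappa^{-2}$.

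## 6. Conclusions and future work

The linear convergence theorem of [12] extends to the direct Gauss–Seidel ADMM with any number of blocks, provided that the dual step is small relative to the proximal weight. A reduced error bound for the KKT system characterizes when the parameters can be chosen to give uniform local linear convergence. For fixed $N$, we have determined the order of the worst-case rate under (1.4), and the order of the admissible step when $\beta\le\kappa$.

The numerical constants are not optimized. We have not shown that the dependence on $N$ is sharp, or that the term $\beta\kappa$ in (1.4) is needed when $\beta$ is much larger than $\kappa$. For $N\ge3$, applying (1.4) requires an upper bound on $\kappa$. Finally, our results for distant starting points require either a global error bound or the boundedness hypothesis of Theorem 4.2. It would be useful to know whether that hypothesis can be removed.
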